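\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\Sym{\mathrm{Sym}}
\def\tr{\mathrm{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Bregman quasi-Newton updates with unit steps:\\
Sharp Superlinear Rates and Optimal Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara attached a self-scaling quasi-Newton method, $V$-BFGS, to every potential function $V(\det B)$. We ask how the potential affects the rate of superlinear convergence. In dimension $n$, we prove that every $V$-BFGS method with unit steps converges locally at the rate $\exp(-ck^{n/(n-1)})$. The exponent $n/(n-1)$ is sharp, already on quadratic functions, for every power potential with a positive power, however small. For $n\geq4$, every potential other than the negative logarithm admits sequences no faster than $\exp(-Ck^{3/2})$. Thus the standard BFGS method is the only member of the family with the rate $\exp(-ck^2)$ on all quadratics. For $n=2$ the conclusion is different. We compute the exact worst-case rate of every potential on quadratics, and find that the power $(2-\sqrt2)/4$ is optimal and strictly better than BFGS.
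\end{abstract}

\section{Introduction}
This paper concerns the speed at which quasi-Newton methods solve the problem
\[
 \text{minimize}\ f(x),\qquad x\in\Real^n,\quad n\geq2,
\]
near a nondegenerate local minimizer $x^*$. Kanamori and Ohara \cite{KO1,KO2} replaced the function $-\log\det B$ in Fletcher's variational derivation of the BFGS formula \cite{Fletcher} by a general potential $V(\det B)$. They proved that $V=-\log$ minimizes the sensitivity of the update to errors in the line search. They closed by asking whether another criterion selects another potential, and whether the new methods escape the inefficiency of classical self-scaling. Our purpose is to study these questions with the worst-case rate of convergence as the criterion.

Let us recall the methods and what is known about them. With unit steps, the iteration is
\begin{equation}\label{eq:iter}
 x_{k+1}=x_k+s_k,\qquad s_k=-B_k^{-1}\nabla f(x_k),\qquad y_k=\nabla f(x_{k+1})-\nabla f(x_k),
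\end{equation}
and a self-scaling BFGS update has the form
\begin{equation}\label{eq:ss}
 B_{k+1}=\theta_k\Big(B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\Big)+\frac{y_ky_k^\top}{s_k^\top y_k}.
\end{equation}
The choice $\theta_k=1$ is BFGS, which converges locally and superlinearly \cite{BDM}. Rodomanov and Nesterov \cite{RN1,RN2} and Jin and Mokhtari \cite{JM} proved for it rates of the form $\exp(-ck\log k)$. In the recent comparison \cite[Table 1]{KMT}, this is still the rate of all listed methods that use only the pairs $(s_k,y_k)$. The faster rates listed there require access to the Hessian.

The choice $\theta_k=s_k^\top y_k/s_k^\top B_ks_k$ is due to Oren and Luenberger \cite{OL}. Nocedal and Yuan \cite{NY} showed that it can require non-unit steps in order to converge superlinearly. Al-Baali \cite{AlBaali} recovered superlinear convergence by restricting the scaling factors. The power potentials of \cite{KO2} give $\theta_k=(s_k^\top y_k/s_k^\top B_ks_k)^\rho$ with $-1/(n-1)<\rho<1$, so those with $\rho>0$ interpolate between BFGS and the Oren--Luenberger method. We know of no earlier quantitative superlinear rate, and no lower bound, for any $\rho\neq0$.

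We show that for all $0<\rho<1$ the worst-case error after $k$ steps is
\[
 \exp\big(-\Theta(k^{n/(n-1)})\big).
\]
The upper bound holds for every potential and for non-quadratic $f$. In fixed dimension it is asymptotically stronger than $\exp(-ck\log k)$, although our constants are not explicit. The lower bound is attained by a single infinite sequence on any given strictly convex quadratic.

The exponent appears because self-scaling makes the eigenvalues of $B_k^{-1}$, suitably rescaled, move like agents in an averaging system. Chazelle \cite{Ch1,Ch2} proved that $n$ such agents make $\Theta(\log^{n-1}(1/\varepsilon))$ moves of size at least $\varepsilon$ in the worst case. G\"unt\"urk and Thao \cite{GT} obtained related counts for products of projections. Our counting lemma is an analogue of these results, and our nested schedule is modelled on Chazelle's example. The main new difficulty is that the moves of a quasi-Newton method cannot be chosen: the whole schedule must be encoded in $x_0$ and $B_0$.

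The paper is organized as follows. Section \ref{sec:update} recalls the $V$-BFGS update, and Section \ref{sec:local} derives its local form. Section \ref{sec:conv} proves the upper bound. Section \ref{sec:worst} presents the lower bounds and the optimal potentials, and Section \ref{sec:concl} discusses what remains open. The longer proofs are given in the Appendix.

We write $\Sym(n)$ and $\PD(n)$ for the symmetric and the positive definite matrices of order $n$. The symbol $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on $n$, $V$ and $f$ and may change from line to line.

\section{Quasi-Newton Update induced from Potential Functions}\label{sec:update}
We collect the facts from \cite{KO1,KO2} that will be used.

\begin{definition}[potential function]
Let $V:(0,\infty)\to\Real$ be strictly convex, decreasing and of class $C^3$. Put $\nu(z)=-zV'(z)$ and $\beta(z)=z\nu'(z)/\nu(z)$. We call $V$ a potential if $\nu>0$, $\beta<1/n$, and $z/\nu(z)^{n-1}\to0$ as $z\to0$.
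\end{definition}

The associated Bregman divergence on $\PD(n)$ is
\[
 D_V(G,B)=V(\det G)-V(\det B)+\nu(\det B)\big(\tr(B^{-1}G)-n\big).
\]
It is positive unless $G=B$. If $s_k^\top y_k>0$, then $D_V(\cdot,B_k)$ has a unique minimizer $B_{k+1}$ subject to $B_{k+1}s_k=y_k$. This is the $V$-BFGS update. By \cite[Theorem 1]{KO2} it has the form \eqref{eq:ss}, with
\begin{equation}\label{eq:theta}
 \theta_k=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)},\qquad
 \det B_{k+1}=\theta_k^{n-1}\,\frac{s_k^\top y_k}{s_k^\top B_ks_k}\det B_k.
\end{equation}
The function $\log z-(n-1)\log\nu(z)$ has positive derivative, so $B_{k+1}$ is a $C^1$ function of $(B_k,s_k,y_k)$. The Pythagorean theorem \cite[Theorem 1]{KO1} gives
\begin{equation}\label{eq:pyth}
 D_V(G,B_{k+1})\leq D_V(G,B_k)\qquad\text{for all $G\in\PD(n)$ with $Gs_k=y_k$.}
\end{equation}
Applying the mean value theorem to $\log\nu$ as a function of $\log z$, we obtain from \eqref{eq:theta}
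\begin{equation}\label{eq:rhok}
 \theta_k=\Big(\frac{s_k^\top y_k}{s_k^\top B_ks_k}\Big)^{\rho_k},\qquad
 \rho_k=\frac{\beta(z)}{1-(n-1)\beta(z)}\in\Big(-\frac1{n-1},1\Big),
\end{equation}
for some $z$ between $\det B_k$ and $\det B_{k+1}$.

\begin{example}
The power potential $V(z)=(1-z^\gamma)/\gamma$, where $\gamma<1/n$, has $\beta\equiv\gamma$. Its exponent $\rho_k$ is therefore constant. The limit $\gamma\to0$ gives $V(z)=-\log z$ and the BFGS formula.
\end{example}

\section{Local form of the update formula}\label{sec:local}
\begin{assumption}\label{ass}
The function $f$ is of class $C^2$, $\nabla f(x^*)=0$, $A=\nabla^2f(x^*)\in\PD(n)$, and $\nabla^2f(x)=A+O(\|x-x^*\|)$ near $x^*$.
\end{assumption}

The relevant parameters of the potential are
\[
 \beta_*=\beta(\det A),\qquad \rho=\frac{\beta_*}{1-(n-1)\beta_*}\in\Big(-\frac1{n-1},1\Big).
\]
They have the same sign. The iteration is unchanged if we pass to the variable $A^{1/2}(x-x^*)$ and to the potential $V(z\det A)/\nu(\det A)$. In all proofs we therefore assume
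\[
 x^*=0,\qquad A=I,\qquad \nu(1)=1,\qquad\beta(1)=\beta_*.
\]
We stop the iteration if $s_k=0$. Otherwise we put
\begin{gather*}
 H_k=B_k^{-1},\qquad E_k=H_k-I,\qquad r_k=\|s_k\|,\\
 u_k=(-1)^ks_k/r_k,\qquad P_k=I-u_ku_k^\top,\qquad e_k=\|E_ku_k\|.
\end{gather*}
For a symmetric matrix $E$ and a unit vector $u$, in any dimension, let
\[
 T(E,u)=PEP-\rho\,(u^\top Eu)P,\qquad P=I-uu^\top.
\]

\begin{lemma}\label{lem:local}
Let $\eta>0$ be small. If $(x_0,B_0)$ is sufficiently close to $(0,I)$, then for all $k$ we have $\|E_k\|\leq\eta$, $r_k\leq\eta$, $r_{k+1}\leq r_k/2$, $\|x_k\|=(1+O(\eta))r_k$, and
\begin{align}
 E_{k+1}u_k&=O(r_k),\label{eq:l1}\\
 E_{k+1}&=T(E_k,u_k)+O(\eta e_k+r_k),\label{eq:l2}\\
 (r_{k+1}/r_k)\,u_{k+1}&=E_ku_k+O(\eta e_k+r_k).\label{eq:l3}
\end{align}
The implied constants do not depend on $\eta$. For quadratic $f$ the error terms $O(r_k)$ are absent.
\end{lemma}
\begin{proof}
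We use induction on $k$. Since $\nabla f(x)=x+O(\|x\|^2)$, we have $y_k=s_k+O(r_k^2)$. Hence $B_{k+1}=B^\circ+O(r_k)$, where $B^\circ$ is the update with $y_k$ replaced by $s_k$. By \eqref{eq:ss} and \eqref{eq:rhok},
\begin{equation}\label{eq:H}
 (B^\circ)^{-1}=(u_k^\top B_ku_k)^{\rho+O(\eta)}P_kH_kP_k+u_ku_k^\top.
\end{equation}
Also $u_k^\top B_ku_k=1-u_k^\top E_ku_k+O(e_k^2)$. This proves \eqref{eq:l1} and \eqref{eq:l2}. Next,
\[
 s_{k+1}=-H_{k+1}(y_k-B_ks_k)=-H_{k+1}B_kE_ks_k+O(r_k^2),
\]
and $H_{k+1}B_k=I+O(\eta)$. This proves \eqref{eq:l3} and the claims about $r_{k+1}$ and $x_{k+1}$.

Finally, \eqref{eq:pyth} gives $D_V(I,B_{k+1})\leq D_V(I,B_k)+O(r_k)$. Summing, we get $D_V(I,B_{k+1})\leq D_V(I,B_0)+O(r_0)$. On the compact set $\eta\leq\|B^{-1}-I\|\leq1/2$ the function $D_V(I,B)$ has a positive minimum. Since $\|E_{k+1}\|=O(\eta)$, a sufficiently close start forces $\|E_{k+1}\|\leq\eta$.
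\end{proof}

In this regime $\nabla f(x_{k+1})^\top s_k=O(\eta r_k^2)$ and $f(x_{k+1})-f(x_k)=(\frac12+O(\eta))\nabla f(x_k)^\top s_k$. So \eqref{eq:iter} coincides locally with the algorithm of \cite{KO2}, provided that its Wolfe line search tries the unit step first and has a sufficient-decrease constant below $1/2$.

The lower bounds require an exact description of one step. We drop the index $k$ and mark the next iterate by $+$. We write $\nu$ for the number $\nu(\det B)$ and put
\[
 J=\nu H,\qquad \tau=1/(u^\top J^{-1}u).
\]
The second part of the next lemma is the usual secular equation \cite{Golub}.

\begin{lemma}\label{lem:spec}
Let $f(x)=\|x\|^2/2$ and $\|H-I\|\leq\eta$. Then
\begin{gather*}
 J_+=PJP+\nu_+uu^\top,\qquad \nu_+-\nu=(\rho+O(\eta))(\tau-\nu),\\
 \frac{r_+}{r}u_+=\frac{v}{\theta\tau},\qquad\text{where}\quad v=\theta(\tau-\nu)u+PJu.
\end{gather*}
Let $\lambda_i$ be the eigenvalues of $J$, and let $w_i$ be the squared coordinates of $u$ in an orthonormal eigenbasis. Suppose that the $\lambda_i$ with $w_i>0$ are distinct. Then the eigenvalues of $J_+$, with the corresponding squared coordinates of $v$, are:
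\begin{enumerate}
 \item $\nu_+$, with $\theta^2(\tau-\nu)^2$;
 \item each zero $\zeta$ of $\sum_iw_i/(\lambda_i-\zeta)$, with $\big(\sum_iw_i/(\lambda_i-\zeta)^2\big)^{-1}$;
 \item each $\lambda_i$ such that $w_i=0$, with $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $H_+=\theta^{-1}PHP+uu^\top$, $\theta=\nu_+/\nu$ and $u^\top Bu=\nu/\tau$. Together with \eqref{eq:rhok}, these give the first two formulae. The third follows from $s_+=-H_+(s-Bs)$ and $PJPJ^{-1}u=-PJu/\tau$. For a zero $\zeta$, the vector $(J-\zeta I)^{-1}u$, formed in the span of the eigenvectors with $w_i>0$, is orthogonal to $u$. It is an eigenvector of $PJP$ with eigenvalue $\zeta$, and its inner product with $PJu$ equals one. The other two cases are immediate.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
The following theorem requires no bounding condition on $\nu$.

\begin{theorem}\label{thm:upper}
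Let $V$ be any potential and let $f$ satisfy Assumption \ref{ass}. There exist $c,C>0$ and a neighborhood of $(x^*,A)$ such that the $V$-BFGS method with unit steps, started in this neighborhood, satisfies
\[
 \|x_k-x^*\|\leq C\exp\big(-c\,k^{n/(n-1)}\big)\,\|x_0-x^*\|\qquad\text{for all }k.
\]
\end{theorem}

The proof counts the steps at which $e_k$ is large. We use a class of approximate trajectories that is stable under reduction of the dimension.

\begin{definition}[$\varepsilon$-chain]
An $\varepsilon$-chain of length $K$ in $\Real^d$ is a sequence of matrices $E_j\in\Sym(d)$ and unit vectors $u_j$, $0\leq j\leq K$, such that for $j<K$, with $e_j=\|E_ju_j\|$,
\[
 \text{\rm(a)}\ E_{j+1}u_j=0,\quad
 \text{\rm(b)}\ \|E_{j+1}-T(E_j,u_j)\|\leq\varepsilon e_j,\quad
 \text{\rm(c)}\ \|E_ju_j-e_ju_{j+1}\|\leq\varepsilon e_j.
\]
\end{definition}

\begin{lemma}\label{lem:count}
For $1\leq d\leq n$ there exist $\varepsilon_d,M_d>0$, depending only on $d$ and $\rho$, such that every $\varepsilon_d$-chain in $\Real^d$ satisfies
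\[
 \#\{j<K: e_j>\exp(-t)\|E_0\|\}\leq M_d(1+t)^{d-1}\qquad\text{for all }t\geq0.
\]
\end{lemma}
Appendix \ref{app:count} contains the proof.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call step $j$ \emph{fast} if $e_j\leq r_j^{1/2}$. By \eqref{eq:l3}, a fast step has $r_{j+1}\leq r_j^{4/3}$. Any other step has $e_j/2\leq r_{j+1}/r_j\leq2e_j$, and hence $r_j\leq2r_{j+1}^{2/3}$.

Consider a run of consecutive steps that are not fast. For each step $j$ of the run except the first,
\[
 r_j\leq r_{j-1}\leq2r_j^{2/3}\leq2\eta^{1/6}e_j.
\]
Put $\widetilde E_j=P_{j-1}E_jP_{j-1}$. By \eqref{eq:l1}, both $\widetilde E_j-E_j$ and $\widetilde E_{j+1}-E_{j+1}$ are $O(\eta^{1/6}e_j)$. By \eqref{eq:l2} and \eqref{eq:l3}, the pairs $(\widetilde E_j,u_j)$ form an $\varepsilon_n$-chain when $\eta$ is small.

Suppose that this chain has large length $K$, and define $t$ by $M_n(1+t)^{n-1}=K/2$. By Lemma \ref{lem:count}, at least $K/2$ of its steps have $r_{j+1}/r_j\leq\exp(-t)$. So the run increases $m_j=\log(r_0/r_j)$ by at least $cK^{n/(n-1)}$.

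Now take the steps $k,\dots,2k-1$ with $k$ large. If five of them are fast, then $m_{2k}\geq(4/3)^5m_k\geq4m_k$. Otherwise they contain a chain of length at least $k/6$. Thus
\[
 m_{2k}\geq\min\{4m_k,\ c\,k^{n/(n-1)}\}.
\]
The sequence $m_k$ is increasing, $m_k\geq k\log2$, and $4\geq2^{n/(n-1)}$. Induction over powers of two gives $m_k\geq c\,k^{n/(n-1)}$ with a smaller $c$. The theorem follows because $\|x_k\|=(1+O(\eta))r_k$.
\end{proof}

\section{Worst-Case Rate and Choice of the Potential}\label{sec:worst}
In this section $f(x)=\frac12(x-x^*)^\top A(x-x^*)$ with an arbitrary $A\in\PD(n)$, and all steps are unit steps. Table \ref{tbl} gives an overview.

\begin{table}[ht]
\caption{The best exponent $\alpha$ in a local bound $\exp(-ck^\alpha)$ on a quadratic function.}\label{tbl}
\centering\vspace{2mm}
\begin{tabular}{c|c|c|c}
 & $n=2$ & $n=3$ & $n\geq4$\\\hline
 $\beta_*>0$ & $2$ & $3/2$ & $n/(n-1)$\\\hline
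 $\beta_*<0$ & $2$ & at least $3/2$ & between $n/(n-1)$ and $3/2$\\\hline
 standard BFGS & $2$ & $2$ & $2$
\end{tabular}
\end{table}

\begin{theorem}[sharpness for $\beta_*>0$]\label{thm:pos}
Suppose $n\geq3$ and $\beta(\det A)>0$. Every neighborhood of $(x^*,A)$ contains a pair $(x_0,B_0)$ with $x_0\neq x^*$ such that, for some $C$, the $V$-BFGS sequence satisfies
\[
 \|x_k-x^*\|\geq\exp\big(-Ck^{n/(n-1)}\big)\,\|x_0-x^*\|\qquad\text{for all }k.
\]
\end{theorem}

\begin{theorem}[slow sequences for $\beta_*<0$]\label{thm:neg}
Suppose $n\geq4$ and $\beta(\det A)<0$. Then the conclusion of Theorem \ref{thm:pos} holds with $k^{3/2}$ in place of $k^{n/(n-1)}$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:slow}. The idea is as follows. For a long phase the steps stay extremely close to a plane, and the method learns the Hessian on that plane. Then a hidden component of the error surfaces. The update that corrects it also rescales the plane, which undoes most of what was learned. An almost exact cancellation hides another component at the same moment, and a new phase starts. For $\beta_*>0$ these events can be nested so that $\ell^{n-1}$ steps are taken, none of which reduces the error by more than a factor $\exp(O(\ell))$.

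The BFGS update does no rescaling. We need the following qualitative bound only as a benchmark, and we claim no novelty for it. A short proof is included in Appendix \ref{app:quad}.

\begin{proposition}\label{prop:bfgs}
On a quadratic function, the standard BFGS method started near $(x^*,A)$ satisfies $\|x_k-x^*\|\leq C\exp(-ck^2)\|x_0-x^*\|$.
\end{proposition}

\begin{corollary}[optimal potential for $n\geq4$]
Let $n\geq4$ and $3/2<\alpha\leq2$. The $V$-BFGS method has a local rate $\exp(-ck^\alpha)$ on every strictly convex quadratic if and only if $V(z)=-\log z$, up to a positive factor and an additive constant.
\end{corollary}
\begin{proof}
The determinant of $A$ can be any positive number. So Theorems \ref{thm:pos} and \ref{thm:neg} force $\beta\equiv0$, which means that $\nu$ is constant. The converse is Proposition \ref{prop:bfgs}.
\end{proof}

For $n\geq4$, then, the rate of convergence selects the same potential as the gross error sensitivity of \cite{KO2}. In the plane there is no room to hide a component, and the answer changes.

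\begin{theorem}[optimal potential for $n=2$]\label{thm:plane}
Let $n=2$. For every sufficiently small neighborhood $\mathcal U$ of $(x^*,A)$,
\[
 \sup_{(x_0,B_0)\in\mathcal U}\ \limsup_{k\to\infty}\|x_k-x^*\|^{4/k^2}=R(\rho):=\max\Big\{\rho,\ \frac{(1-\rho)^2}4\Big\}.
\]
For BFGS this value is $1/4$. Its minimum over all potentials is $3-2\sqrt2=0.171\ldots$, attained exactly when $\beta(\det A)=(2-\sqrt2)/4$.
\end{theorem}

The proof is in Appendix \ref{app:quad}. It is in the spirit of Powell's analysis of BFGS and DFP with two variables \cite{Powell}. The power potential with $\gamma=(2-\sqrt2)/4$ is optimal for all $A$ simultaneously. Planar BFGS sequences embed in every dimension, which completes the last row of Table \ref{tbl}.

\section{Concluding Remarks}\label{sec:concl}
Every potential avoids the local defect of Oren--Luenberger scaling, since unit steps give the superlinear rate $\exp(-ck^{n/(n-1)})$. For $n\geq3$, however, an arbitrarily small positive amount of self-scaling already lowers the worst-case exponent from $2$ to $n/(n-1)$. The negative logarithm is the optimal potential for $n\geq4$, and it is not optimal for $n=2$.

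We have not determined the exact exponent when $\beta_*<0$ and $n\geq3$. In particular, the optimal potential for $n=3$ remains open. Our slow sequences start from finely tuned data, so they do not describe a random start. It would also be useful to make the dependence of the constants on $n$ and $\rho$ explicit.

\appendix

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
We use induction on $d$. For $d=1$, condition (a) gives $E_j=0$ for $j\geq1$. Let $d\geq2$.

Expanding $PEP$ shows that $T(E,u)-E=\Psi(u,Eu)$, where
\[
 \Psi(u,v)=-uv^\top-vu^\top+(u^\top v)\big((1+\rho)uu^\top-\rho I\big).
\]
Together with (a) and (b), this gives
\begin{equation}\label{eq:move}
 e_j\leq\|E_{j+1}-E_j\|\leq Ce_j.
\end{equation}
Since $-1/(d-1)<\rho<1$, the quadratic form
\[
 Q(E)=\|E\|_F^2-\frac{\rho}{1+(d-1)\rho}(\tr E)^2
\]
is positive definite on $\Sym(d)$. Writing $E$ in blocks along $u$ and $u^\perp$, we find
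\begin{equation}\label{eq:energy}
 Q(E)-Q(T(E,u))=(1-\rho)(u^\top Eu)^2+2\|PEu\|^2\geq c\|Eu\|^2.
\end{equation}

\paragraph{Windows.}
Let $\sigma>0$ be small and $\varepsilon\leq\sigma$. We cut the chain into consecutive windows. A window starting at $j_0$, with $\lambda=\|E_{j_0}\|$, ends at the first $j_1$ such that $\|E_{j_1}-E_{j_0}\|>\sigma\lambda$. If there is no such index, we put $j_1=K$ and call the window incomplete. We may assume $\lambda>0$, because otherwise all later matrices vanish.

Choose orthonormal coordinates whose last vector is an eigenvector of $E_{j_0}$ with eigenvalue $\pm\lambda$. Let $\pi$ be the projection onto the first $d-1$ coordinates. For $j_0\leq j<j_1$ write
\[
 E_j=\begin{pmatrix}F_j&h_j\\h_j^\top&\phi_j\end{pmatrix},\qquad \widehat E_j=F_j-\frac{h_jh_j^\top}{\phi_j}.
\]
Here $\|h_j\|\leq\sigma\lambda$ and $|\phi_j|\geq(1-\sigma)\lambda$. For every vector $w$,
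\begin{equation}\label{eq:schur}
 \widehat E_j\pi w=\pi E_jw-(E_jw)_d\,h_j/\phi_j.
\end{equation}
For $j\leq j_1-2$, \eqref{eq:move} gives $e_j\leq2\sigma\lambda$. The last row of $E_j$ then shows that $(u_j)_d=O(\sigma)$. Thus $\widehat u_j=\pi u_j/\|\pi u_j\|$ equals $u_j+O(\sigma)$.

We claim that the pairs $(\widehat E_j,\widehat u_j)$, $j_0\leq j\leq j_1-2$, form an $O(\sigma)$-chain in $\Real^{d-1}$. Let $j\leq j_1-3$. Condition (a) follows from \eqref{eq:schur}. By (c) and $(u_{j+1})_d=O(\sigma)$, we have $(E_ju_j)_d=O(\sigma e_j)$. So \eqref{eq:schur} yields
\[
 \widehat E_j\widehat u_j=E_ju_j+O(\sigma e_j),
\]
which gives (c) and $\widehat e_j=(1+O(\sigma))e_j$. Finally, (b) follows from
\[
 \widehat E_{j+1}-\widehat E_j=F_{j+1}-F_j+O(\sigma e_j)=\Psi(\widehat u_j,\widehat E_j\widehat u_j)+O(\sigma e_j).
\]

Fix $\sigma$ so small that this is an $\varepsilon_{d-1}$-chain. We have $\|\widehat E_{j_0}\|\leq\lambda$, and at most two steps of the window were omitted. The induction hypothesis therefore gives
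\begin{equation}\label{eq:window}
 \#\{j_0\leq j<j_1: e_j>\exp(-t)\lambda\}\leq C(1+t)^{d-2}.
\end{equation}

\paragraph{Decrease over a window.}
From now on constants may depend on $\sigma$, but not on $\varepsilon$. Since $e_j\leq2\lambda$ in the window, \eqref{eq:window} implies $\sum e_j^{1/2}\leq C\lambda^{1/2}$ and $\sum e_j\leq C\lambda$. In a complete window, \eqref{eq:move} also gives $\sum e_j\geq c\lambda$. Comparing this with the first sum, we get $\max e_j\geq c\lambda$. By (b) and \eqref{eq:energy},
\[
 Q(E_{j_1})\leq Q(E_{j_0})-c\sum e_j^2+C\varepsilon\lambda\sum e_j\leq Q(E_{j_0})-(c-C\varepsilon)\lambda^2.
\]
For a small $\varepsilon=\varepsilon_d$, each complete window thus reduces $Q$ by a fixed factor. Hence only $O(1+t)$ windows can contain a step with $e_j>\exp(-t)\|E_0\|$. Each has $\lambda\leq C\|E_0\|$, so by \eqref{eq:window} it contains $O((1+t)^{d-2})$ such steps. \qed

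\section{Construction of Slowly Converging Sequences}\label{app:slow}
We first allow ourselves to reset some small coordinates of $u$ between steps. A topological argument then shows that, for suitable parameters, the resets change nothing. Theorems \ref{thm:pos} and \ref{thm:neg} follow by choosing two different schedules.

Throughout, $f(x)=\|x\|^2/2$ and $\rho\neq0$. Put $N=n-2$ if $\rho>0$, and $N=2$ if $\rho<0$. In the second case we take $u$ in a four-dimensional invariant subspace of $H$. It stays there, and the spectral statements refer to that subspace.

A constant $C_1$, depending only on $n$ and $\rho$, is specified in Sections \ref{app:pos} and \ref{app:neg}. For an integer $\ell\geq\ell_0$ put $\delta=\exp(-C_1\ell)$, and let $L$ be the least integer such that
\[
 \big((1+|\rho|)/2\big)^{L-1}\leq\delta^{11}.
\]
Thus $L=\Theta(\ell)$. After $C_1$ we choose $\eta$ small, and last we choose $\ell_0$ large. We write $X\approx Y$ for $X=(1+O(\eta))Y$. We assume $\|H-I\|\leq\eta$, and check this for each schedule.

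A \emph{state} is a pair $(H,u)$. We call the eigenvalues of $J$ \emph{atoms}. Their \emph{weights} are the squared coordinates of $u$, up to a common factor. The eigenvalues of $H$ and the weights determine the state up to an orthogonal transformation. Our states have
\begin{itemize}
 \item a leading atom $a$ of weight $1$,
 \item a second atom $b$ of weight $p>0$, at distance $\Delta=|a-b|>0$,
 \item waiting atoms $z_1,\dots,z_N$ of weights $q_jp\Delta$, where $q_j\geq0$.
\end{itemize}
The state is of type I if $\nu=a$, and of type II if $\nu=b$. For atoms $\lambda_i$ with weights $w_i$, the definition of $\tau$ reads
\begin{equation}\label{eq:tau}
 \frac{\tau-\nu}{\tau}\sum_iw_i=\sum_iw_i\frac{\lambda_i-\nu}{\lambda_i}.
\end{equation}

\subsection{Single steps}
\begin{lemma}\label{lem:step}
Suppose that all weights except that of $a$ are at most $\delta^3$. Suppose also that any two atoms of positive weight, except the pair $a,b$, are at least $\delta$ apart.
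\begin{enumerate}
 \item One step replaces $a$ by $\nu_+$. It replaces each other atom $\lambda$, of weight $w$, by $\lambda+O(w|a-\lambda|)$. The corresponding squared coordinates of $v$ are $\approx(\tau-\nu)^2$ and $\approx w(a-\lambda)^2$.
 \item Suppose moreover that the state is of type I or II, with $p\leq\delta^7$ and all $q_j\leq\delta$. Then the step changes the type, $p_+\approx p$, $\|v\|\geq\sqrt p\,\Delta/2$, and $q_j=0$ implies $q_j^+=0$. Furthermore,
 \begin{align*}
  \text{from type I:}\quad&a_+=b+O(p\Delta),&&b_+=a+O(p\Delta),&&q_j^+\geq\delta^{-4}q_j;\\
  \text{from type II:}\quad&b_+=b+O(p\Delta),&&a_+-b_+\approx\rho(a-b),&&q_j^+\geq\delta^3\Delta^{-2}q_j.
 \end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w>0$. Substitute $\zeta=\lambda+tw(a-\lambda)$, $t\in[1/2,2]$, into the secular equation of Lemma \ref{lem:spec}, and multiply by $a-\lambda$. We get
\[
 \frac1{1-tw}-\frac1t+O(\delta^2)=0,
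\]
which has a solution $t=1+O(\delta^2)$. The zeros obtained in this way are distinct, and by counting there are no others. At such a zero,
\[
 \sum_i\frac{w_i}{(\lambda_i-\zeta)^2}=\frac{1+O(\delta)}{w(a-\lambda)^2}.
\]
This proves part 1.

For type I, \eqref{eq:tau} gives $\tau-\nu\approx p(b-a)$. The new leading atom is the one near $b$, and the new second atom is $\nu_+$. Their squared coordinates are $\approx p\Delta^2$ and $\approx p^2\Delta^2$. Hence
\[
 p_+\approx p,\qquad q_j^+\approx\frac{(z_j-a)^2}{p\Delta^2}\,q_j.
\]
For type II we have $\tau=a+O(p\Delta)$. The new leading atom is $\nu_+$, and the new second atom is near $b$. Their squared coordinates are $\approx\Delta^2$ and $\approx p\Delta^2$, and $\Delta_+\approx|\rho|\Delta$. Hence
\[
 p_+\approx p,\qquad q_j^+\approx\frac{(z_j-a)^2}{|\rho|\Delta^2}\,q_j.
\]
Part 2 follows.
\end{proof}

\subsection{Phases}
Put $\omega=\rho/(1+\rho)$. The partial sums of $\omega=\rho-\rho^2+\rho^3-\cdots$ lie in the interval
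\[
 S=[\rho-\rho^2,\rho]\quad(\rho>0),\qquad S=[\omega,\rho]\quad(\rho<0).
\]
Let $S_\eta$ be the $C\eta$-neighborhood of $S$, for a sufficiently large constant $C$. We call a type I state \emph{ready for the index $m$} if the following conditions hold. They do not involve the $q_j$.
\begin{itemize}
 \item[(R1)] $(|\rho|/2)^{2L}\leq\Delta\leq\delta^{10}$ and $(|\rho|/2)^{3L}\leq p\leq\delta^7$.
 \item[(R2)] The atoms $b$ and $z_m$ lie on opposite sides of $\nu$.
 \item[(R3)] The points $\nu,z_1,\dots,z_N$ are pairwise at least $2\delta$ apart. The interval $\mathcal I=\nu+(z_m-\nu)S_\eta$ is at distance at least $2\delta$ from $\nu$ and from each $z_j$, $j\neq m$.
\end{itemize}
For such a state write $\nu_0=\nu$, $z^\circ=z_m$ and $\Lambda=|z^\circ-\nu_0|$.

A \emph{phase with index $m$} consists of stages. Each stage has its own parameters $\xi_1,\dots,\xi_N$. It resets the $q_j$, keeping $H$ and $p$, and then performs exact steps.

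In the first stage, $\xi\in[0,\delta^{L/4}]^N$. We set $q_j=\xi_j$ for $j\neq m$, and choose $q_m$ so that the right side of \eqref{eq:tau} equals $\xi_mp\Delta$. By (R2) this gives
\[
 q_m\approx1/\Lambda,\qquad \tau-\nu\approx\xi_mp\Delta.
\]
Then four steps are taken.

Next come $L$ or $L+1$ pairs of stages, numbered $i=0,1,\dots$. Each of these stages sets $q=\xi$ and takes one step. In pair $i$, the first stage has $\xi\in[0,\delta^{L+5-i}]^N$ and the second has $\xi\in[0,\delta^{L+1-i}]^N$.

\begin{lemma}\label{lem:phase}
Start a phase from a state that is ready for $m$. The following hold for all values of the parameters.
\begin{enumerate}
 \item Every step has $r_+/r\geq\exp(-O(\ell))$.
 \item After each stage, $a,b\in\mathcal I$ and $z_m=\nu_0+O(L\delta^3)$, and the other waiting atoms have moved by $O(L\delta^3)$. After the first stage $b-a\approx\rho^2(z^\circ-\nu_0)$, and each pair multiplies $b-a$ by a factor $\approx-\rho$.
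 \item The final state is of type I and has $\nu=\nu_0+(\omega+O(\eta))(z^\circ-\nu_0)$. It satisfies {\rm(R1)} for both $\ell$ and $\ell+1$, with a factor two to spare.
 \item A stage produces $q_j=0$ if its parameter $\xi_j$ is zero. If $\xi_j$ is maximal, it produces a $q_j$ at least as large as any value that the next stage can assign. This includes the first stage of a following phase with parameter $\ell$ or $\ell+1$.
\end{enumerate}
The atoms and weights produced by a stage depend continuously on its input and its parameters.
\end{lemma}
\begin{proof}
\emph{The first stage with $\xi=0$.} We number its states $0,\dots,4$. Here $\tau=\nu_0$. By part 1 of Lemma \ref{lem:step}, the first step leaves $\nu$ unchanged and creates an atom of weight zero at $\nu_0$. This is the new $z_m$. Only two atoms of positive weight remain. They lie at $z^\circ+O(p\Delta)$ and $b+O(p\Delta)$, and their squared coordinates are $\approx p\Delta\Lambda$ and $\approx p\Delta^2$. So their weight ratio is
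\[
 p^*\approx\Delta/\Lambda,\qquad \Delta\leq p^*\leq\delta^9.
\]
The number $\nu$ is within $O(p^*\Lambda)$ of the lighter atom. The computation for type II therefore applies to the second step. The third and fourth steps are of type I and II. We reach a type I state with
\[
 b-\nu_0\approx\rho(z^\circ-\nu_0),\qquad b-a\approx\rho^2(z^\circ-\nu_0),
\]
and with weight ratio $\approx p^*$. All four steps have $\|v\|\geq\exp(-O(\ell))$.

\emph{The first stage with general $\xi$.} The initial vector $u$ changes by $O(\delta^{L/8})\leq\exp(-c\ell^2)$. The map $(H,u)\mapsto(H_+,v)$ has bounded derivative. Normalizing $v$ costs a Lipschitz factor $\exp(O(\ell))$. So the four new states are within $\exp(-c\ell^2)$ of those for $\xi=0$. The atoms of state $4$ are at least $\exp(-O(\ell))$ apart. Hence these atoms and their weights are continuous, and they too change by at most $\exp(-c\ell^2)$.

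We now prove part 4 for this stage. If $\xi_j=0$ for some $j\neq m$, then $z_j$ has weight zero throughout. If $\xi_m=0$, then the atom created at $\nu_0$ has weight zero.

For the lower bound, let $z$ be the $j$th waiting atom of state $4$, with unit eigenvector $w$. Put
\[
 \Gamma_i=|u_i^\top w|+\|(J_i-zI)w\|.
\]
The value of $q_j$ in state $4$ is at least $\Gamma_4^2$. From $J_{i+1}u_i=\nu_{i+1}u_i$ we get
\[
 |\nu_{i+1}-z|\,|u_i^\top w|\leq\Gamma_{i+1}.
\]
By Lemma \ref{lem:spec}, $h=P_iJ_iu_i$ is a linear combination of $u_i$ and $u_{i+1}$ with bounded coefficients. Also
\[
 J_i-J_{i+1}=hu_i^\top+u_ih^\top+(u_i^\top J_iu_i-\nu_{i+1})u_iu_i^\top.
\]
Therefore $\Gamma_i\leq C\Gamma_{i+1}/|\nu_{i+1}-z|$. By (R3), $|\nu_{i+1}-z|\geq\delta$ for $i=1,2,3$, and also for $i=0$ if $j\neq m$.

Suppose that $w^*$ is a unit eigenvector of $J_i$, and that all other atoms of state $i$ are at distance at least $g$ from $z$, where $g\leq1$. The component of $w$ orthogonal to $w^*$ then has norm at most $\Gamma_i/g$. It follows that $|u_i^\top w^*|\leq3\Gamma_i/g$. We use this in two ways.
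\begin{itemize}
 \item For $j\neq m$, take $i=0$, $g=\delta$, and the eigenvector of $z_j$. Then $|u_0^\top w^*|^2\approx\xi_jp\Delta$.
 \item For $j=m$, take $i=1$, $g=\Delta/2$ and $w^*=u_0$. Then $|u_1^\top u_0|=\theta|\tau-\nu_0|/\|v\|\geq\xi_mp\Delta/2$.
\end{itemize}
In both cases the stage produces $q_j\geq\exp(-O(\ell))\xi_j^2$. For $\xi_j=\delta^{L/4}$ and large $\ell$, this exceeds $\delta^{L+5}$.

\emph{The remaining stages.} We apply part 2 of Lemma \ref{lem:step} inductively. A pair of steps moves $a$ by $\approx\rho(b-a)$, and places $b$ within $O(p\Delta)$ of the old $a$. Summing the resulting geometric series gives part 2 and the final value of $\nu$. By (R3), the required separation of the atoms persists.

In the whole phase the weight ratio differs from $p^*$ by a factor $(1+O(\eta))^{2L+5}$. This factor lies in $[\delta,1/\delta]$ when $\eta$ is small, because $L=O(\log(1/\delta))$. So $p$ stays in $[\delta p^*,\delta^8]$. Also $\Delta\geq\delta(|\rho|/2)^{L+3}$ throughout these stages, and $\Delta\leq\delta^{11}$ before and after the last step. This proves parts 1 and 3.

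Part 4 follows from the multipliers $\delta^{-4}$ and $\delta^3$ in Lemma \ref{lem:step} and the choice of the parameter ranges. In the last stage, a maximal $\xi_j$ is at least $\delta^2$ and produces $q_j\geq\delta^{-17}$. The first stage of the next phase assigns values of at most $\delta^{-2}$. Continuity holds because the atoms after each stage are simple.
\end{proof}

To remove the resets we use the following form of the Poincar\'e--Miranda theorem. Its role is the same as in the method of covering relations \cite{ZG}.

\begin{lemma}\label{lem:PM}
Consider countably many parameters, each ranging over a compact interval. Attach to each of them a continuous real function of finitely many parameters. Suppose that this function is non-positive when its own parameter is minimal, and non-negative when it is maximal. Then all the functions have a common zero.
\end{lemma}
\begin{proof}
For finitely many of the functions, with the other parameters fixed, this is the Poincar\'e--Miranda theorem \cite{Kulpa}. The general case follows from compactness of the product of the intervals.
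\end{proof}

Suppose that an infinite sequence of phases is defined for all values of the parameters. To the parameter $\xi_j$ of a stage attach the function
\begin{equation}\label{eq:match}
 (\text{$q_j$ produced by this stage})-(\text{$q_j$ assigned by the next stage}).
\end{equation}
Part 4 of Lemma \ref{lem:phase} gives the signs required in Lemma \ref{lem:PM}. At a common zero, no reset after the first one changes anything. We then have a genuine $V$-BFGS sequence, started at $x_0=-r_0B_0u_0$ with any $r_0>0$.

\subsection{Proof of Theorem \ref{thm:pos}}\label{app:pos}
Let $\rho>0$ and $\kappa=\rho(1-\rho)/2$, so that $S\subset[2\kappa,1-2\kappa]$. We need a long schedule of indices along which (R3) holds.

\paragraph{An averaging game.}
Place points $\nu,Z_1,\dots,Z_N$ on the line. A \emph{call} of $m$ forms the interval $\nu+(Z_m-\nu)[\kappa,1-\kappa]$. It moves $Z_m$ to $\nu$, and then moves $\nu$ to an arbitrary point of that interval. The \emph{$m$-clearance} of a sequence of calls is the least distance between the interval of a call and the points $Z_1,\dots,Z_m$ just after that call.

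Put $c_0=\kappa^N/4$ and $\epsilon=c_0/N$. Define two classes of positions:
\begin{align*}
 \mathsf A_m(D):&\quad |\nu-o|=D\ \text{ and }\ |Z_j-o|\leq\epsilon D\ \ (j\leq m)\ \text{ for some point }o;\\
 \mathsf B_m(D):&\quad |Z_m-\nu|=D\ \text{ and }\ |Z_j-\nu|\leq\kappa\epsilon D\ \ (j<m).
\end{align*}
Starting from $\mathsf A_m(D)$, all calls of indices at most $m$ have their intervals at distance between $2c_0D$ and $D$ from $o$. We refer to this as \emph{confinement}. To prove it, normalize $o=0$ and $\nu=1$. All points stay at most $1$. Let $\mu$ be the minimum of $\nu$ and the points already called. A repeated call has its interval above $\mu$. A first call has its interval above $\kappa\mu-\epsilon$. There are at most $m$ first calls, and $\kappa^m-m\epsilon\geq2c_0$.

Define words of calls by $W_0=\emptyset$ and
\[
 W_m=W_{m-1}\,(m\,W_{m-1})^{\ell}.
\]
The word $W_m$ has $(\ell+1)^m-1$ letters. For large $\ell$ we claim the following, with constants depending only on $\kappa$ and $N$.
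\begin{itemize}
 \item[$(\mathrm P_m)$] From $\mathsf A_m(D)$, the word $W_m$ has $m$-clearance at least $\exp(-O(\ell))D$. It ends with $|Z_j-\nu|\leq c_0\kappa\epsilon D$ for all $j\leq m$.
 \item[$(\mathrm Q_m)$] From $\mathsf B_m(D)$, the word $m\,W_{m-1}$ has $m$-clearance at least $\exp(-O(\ell))D$. It ends in $\mathsf B_m(D')$ with $c_0\kappa D\leq D'\leq(1-\kappa)D$.
\end{itemize}
The claim $(\mathrm P_0)$ is empty. Assume $(\mathrm P_{m-1})$.

From $\mathsf B_m(D)$, the call of $m$ has $m$-clearance at least $\kappa D/2$. It leads to $\mathsf A_m(D_1)$ with $o=Z_m$ and $\kappa D\leq D_1\leq(1-\kappa)D$. During $W_{m-1}$, confinement keeps the intervals at distance between $2c_0D_1$ and $D_1$ from $Z_m$. Together with $(\mathrm P_{m-1})$, this proves $(\mathrm Q_m)$.

From $\mathsf A_m(D)$, the intervals of $W_{m-1}$ stay at distance at least $c_0D$ from $Z_m$. By $(\mathrm P_{m-1})$ this word ends in $\mathsf B_m(D')$ with $c_0D\leq D'\leq2D$. Now apply $(\mathrm Q_m)$ a total of $\ell$ times. The scale stays above $c_0(c_0\kappa)^\ell D$, and it ends below $2(1-\kappa)^\ell D\leq c_0\kappa\epsilon D$. This proves $(\mathrm P_m)$.

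Start from distinct points in a position $\mathsf B_N(D_0)$. For $\ell=\ell_0,\ell_0+1,\dots$ play the word $N\,W_{N-1}$, which we call round $\ell$. By $(\mathrm Q_N)$, its $N$-clearance is at least $\exp(-O(\ell))D_0$. We can thus fix $C_1$, depending only on $\kappa$ and $N$, so that this clearance is at least $3\delta$ when $\ell_0$ is large. Each $Z_j$ is an initial point or an earlier position of $\nu$. Hence the $N+1$ points also stay pairwise at least $3\delta$ apart.

\paragraph{The sequence.}
Choose $H_0$ with the following eigenvalues:
\begin{itemize}
 \item the eigenvalue $1$, which gives the atom $a=\nu$;
 \item $N$ further distinct eigenvalues which, together with $1$, form a position $\mathsf B_N(D_0)$, where $D_0\leq\eta/4$;
 \item one of $1\pm\delta^{11}$, on the side required by (R2) for $m=N$.
\end{itemize}
Take $p=\delta^8$, and run one phase for each call of the game. By Lemma \ref{lem:spec} and $0<\rho<1$, all atoms and $\nu$ stay in the convex hull of the initial atoms. Hence $\|H-I\|\leq\eta$.

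We check by induction that each phase starts from a ready state. Let $Z_j$ be the value of $\nu$ at the start of the last phase with index $j$, or the initial $z_j$ if there was none. Every index occurs in every round. So Lemma \ref{lem:phase} gives $|z_j-Z_j|=O(\ell^N\delta^3)\leq\delta^2$. It follows that $\mathcal I$ is contained in the interval of the corresponding call. The phases are therefore legal moves of the game, and the bounds above give (R3). Condition (R1) is part 3 of Lemma \ref{lem:phase}.

For (R2), let $m'$ be the next index. After the first stage of the current phase, $z_{m'}$ stays on one side of $\mathcal I$, whereas $b-a$ changes sign with each pair. So one of the two lengths, $L$ or $L+1$ pairs, gives (R2). This choice does not depend on the parameters. Indeed, after the first stage $(b-a)(z_{m'}-a)$ is a continuous nonvanishing function on a connected set of parameters.

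Lemma \ref{lem:PM}, applied to \eqref{eq:match}, now yields a genuine sequence. Round $\ell$ has $\Theta(\ell^N)$ steps. Hence step $k$ belongs to a round with $\ell\leq\ell_0+Ck^{1/(n-1)}$. By part 1 of Lemma \ref{lem:phase},
\[
 r_{k+1}/r_k\geq\exp\big(-C(k+1)^{1/(n-1)}\big).
\]
Multiplying these inequalities proves the bound. Both $D_0$ and $r_0$ can be arbitrarily small. \qed

\subsection{Proof of Theorem \ref{thm:neg}}\label{app:neg}
Let $\rho<0$ and $N=2$. We alternate the indices $1$ and $2$. Each phase uses $L$ pairs, and $\ell$ increases by one after each phase.

At the start of a phase the two waiting atoms will lie on opposite sides of $\nu_0$. Orient the line so that the called atom is at $\nu_0+\Lambda$ and the other is at $\nu_0-t\Lambda$, where $t>|\omega|$. By Lemma \ref{lem:phase}, the phase ends with $\nu=\nu_0-(|\omega|+O(\eta))\Lambda$ and $b>a$. The atom just called then lies to the right of $\nu$, and the other atom lies to the left. So (R2) holds for the next index, and the next values of $\Lambda$ and $t$ are
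\[
 \Lambda'=(t-|\omega|+O(\eta))\Lambda,\qquad t'=\varphi(t)+O(\eta),\qquad \varphi(t)=\frac{|\omega|}{t-|\omega|}.
\]
The map $\varphi$ has a fixed point $t^*>|\omega|$. It satisfies
\[
 t^*-|\omega|=|\omega|/t^*<1,\qquad \varphi'(t^*)=-t^*/(t^*-|\omega|)<-1.
\]
Hence there is an interval $[t_1,t_2]\subset(|\omega|,1+|\omega|)$ around $t^*$ with $\varphi(t_1)>t_2$ and $\varphi(t_2)<t_1$.

We give each phase one more parameter, $t\in[t_1,t_2]$. Before the phase, we move the eigenvalue of $H$ that belongs to the uncalled atom, so as to realize this ratio. This multiplies $\nu$ and the other atoms by a common factor $\approx1$, so (R1) is preserved.

For small $\eta$, the ratio of successive values of $\Lambda$ lies in a fixed compact subinterval of $(0,1)$. All distances in (R3) are at least $c\Lambda$. Thus (R3) holds if $C_1>\log(2/(t_1-|\omega|))$ and $\ell_0$ is large.

We start as in Section \ref{app:pos}, but with the two waiting atoms in the position just described and with a small $\Lambda=\Lambda_0$. The remaining $n-4$ eigenvalues of $H_0$ equal $1$. During a phase, the four eigenvalues of $H$ under consideration are $1+O(\Lambda)$. The others are multiplied by $1+O(\Lambda)$. Since $\sum\Lambda=O(\Lambda_0)$, we have $\|H-I\|\leq\eta$ throughout.

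To the parameter $t$ of a phase attach the parameter $t$ of the next phase minus the value $t'$ produced. This function is negative at $t=t_1$ and positive at $t=t_2$. Apply Lemma \ref{lem:PM} to these functions together with \eqref{eq:match}. We obtain a genuine sequence in which phase $\ell$ has $\Theta(\ell)$ steps. Therefore $r_{k+1}/r_k\geq\exp(-C\sqrt{k+1})$, and the theorem follows. \qed

\section{Proofs of Proposition \ref{prop:bfgs} and Theorem \ref{thm:plane}}\label{app:quad}
\begin{proof}[Proof of Proposition \ref{prop:bfgs}]
Here $E_{k+1}=P_kE_kP_k$ exactly. Fix $0<t<1$ and $\sigma=1/20$. Let $w_k$ be the component of $u_k$ in the eigenspaces of $E_k$ whose eigenvalues exceed $t$ in modulus. Put $\Phi_k=|\det(E_k-\mathrm itI)|^2$, so that $t^{2n}\leq\Phi_k\leq2^n$. By Cramer's rule,
\[
 \Phi_{k+1}/\Phi_k=t^2\,|u_k^\top(E_k-\mathrm itI)^{-1}u_k|^2\leq1-\|w_k\|^2/2.
\]
Hence $\|w_k\|>\sigma$ for only $O(1+\log(1/t))$ indices.

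Suppose that $\|w_k\|\leq\sigma$ and $e_k>t/\sigma$. Then $\|E_kw_k-E_ku_k\|\leq\sigma e_k$ and $|u_k^\top E_ku_k|\leq2\sigma e_k$. So the vector
\[
 E_{k+1}w_k=P_kE_k(w_k-\|w_k\|^2u_k)
\]
is within $4\sigma e_k$ of $E_ku_k$. By \eqref{eq:l3}, $\|u_{k+1}-E_{k+1}w_k/e_k\|\leq5\sigma$. Therefore $\|u_{k+1}-w_{k+1}\|\leq5\sigma+t/e_k\leq6\sigma$, which implies $\|w_{k+1}\|>\sigma$.

It follows that $e_k>t/\sigma$ for only $O(1+\log(1/t))$ indices. For large $k$, take $t=\exp(-ck)$ with $c$ small. At least half of the first $k$ steps then have $r_{j+1}/r_j\leq C\exp(-ck)$, and the others have $r_{j+1}/r_j\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
After one step, $\nu$ is an eigenvalue of $J$. Let $\nu+\lambda$ be the other eigenvalue, and let $t$ be the squared coordinate of $u$ along its eigenvector. If $t\lambda=0$, the method terminates. Otherwise
\[
 \|H-I\|=O(|\lambda|),\qquad \tau-\nu=t\lambda(1+O(\lambda)),\qquad \|PJu\|^2=t(1-t)\lambda^2,
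\]
and the zero of the secular equation is $\nu+(1-t)\lambda$. Lemma \ref{lem:spec} gives
\[
 \lambda_+=\big(1-(1+\rho)t+O(\lambda)\big)\lambda,\qquad t_+=1-t+O(\lambda),\qquad \frac{r_+}r=\sqrt t\,|\lambda|\,(1+O(\lambda)).
\]
Over two steps we obtain
\[
 \lambda_{k+2}=\big(\chi(t_k)+O(\lambda_k)\big)\lambda_k,\qquad t_{k+2}=t_k+O(\lambda_k),\qquad \chi(t)=(1+\rho)^2t(1-t)-\rho.
\]
The range of $\chi$ on $[0,1]$ is $[-\rho,(1-\rho)^2/4]$, so $\max|\chi|=R(\rho)<1$. For a close start, $\lambda_k$ therefore decays geometrically, with $\limsup|\lambda_k|^{2/k}\leq R(\rho)$. Multiplying the ratios $r_{k+1}/r_k$ gives $\limsup r_k^{4/k^2}\leq R(\rho)$.

Conversely, let $0<R'<R(\rho)$, and choose $t_0\in(0,1)$ with $|\chi(t_0)|>R'$. Take $H_0$ with one eigenvalue equal to $1$ and with $\lambda_0\neq0$ small. Since $\sum|\lambda_k|=O(|\lambda_0|)$, the numbers $t_{2k}$ stay close to $t_0$ and the numbers $t_{2k+1}$ stay close to $1-t_0$. Thus $|\lambda_{2k}|\geq(R')^k|\lambda_0|$ and $|\lambda_{2k+1}|\geq c|\lambda_{2k+2}|$. It follows that $\liminf r_k^{4/k^2}\geq R'$.

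Finally, $R$ is minimal on $(-1,1)$ where $4\rho=(1-\rho)^2$. This gives $\rho=3-2\sqrt2$, that is, $\beta_*=\rho/(1+\rho)=(2-\sqrt2)/4$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AlBaali} M.~Al-Baali. Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. \emph{Comput. Optim. Appl.}, 9:191--203, 1998.
\bibitem{BDM} C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e. On the local and superlinear convergence of quasi-Newton methods. \emph{J. Inst. Math. Appl.}, 12:223--245, 1973.
\bibitem{Ch1} B.~Chazelle. The total $s$-energy of a multiagent system. \emph{SIAM J. Control Optim.}, 49:1680--1706, 2011.
\bibitem{Ch2} B.~Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207.
\bibitem{Fletcher} R.~Fletcher. A new variational result for quasi-Newton formulae. \emph{SIAM J. Optim.}, 1:18--21, 1991.
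\bibitem{Golub} G.~H. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Rev.}, 15:318--334, 1973.
\bibitem{GT} C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint, 2019.
\bibitem{JM} Q.~Jin and A.~Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. arXiv:2003.13607.
\bibitem{KO1} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates I: an information geometrical framework. arXiv:1010.2847.
\bibitem{KO2} T.~Kanamori and A.~Ohara. A Bregman extension of quasi-Newton updates II: convergence and robustness properties. arXiv:1010.2846.
\bibitem{Kulpa} W.~Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}, 104:545--550, 1997.
\bibitem{KMT} J.~Kumada, N.~Marumo, and A.~Takeda. Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. arXiv:2612.45875.
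\bibitem{NY} J.~Nocedal and Y.~Yuan. Analysis of a self-scaling quasi-Newton method. \emph{Math. Program.}, 61:19--37, 1993.
\bibitem{OL} S.~S. Oren and D.~G. Luenberger. Self-scaling variable metric (SSVM) algorithms, Part I. \emph{Management Sci.}, 20:845--862, 1974.
\bibitem{Powell} M.~J.~D. Powell. How bad are the BFGS and DFP methods when the objective function is quadratic? \emph{Math. Program.}, 34:34--47, 1986.
\bibitem{RN1} A.~Rodomanov and Yu.~Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. arXiv:2003.09174.
\bibitem{RN2} A.~Rodomanov and Yu.~Nesterov. New results on superlinear convergence of classical quasi-Newton methods. arXiv:2004.14866.
\bibitem{ZG} P.~Zgliczy\'nski and M.~Gidea. Covering relations for multidimensional dynamical systems. \emph{J. Differential Equations}, 202:32--58, 2004.
\end{thebibliography}

\end{document}
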